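# Heavy-tailed ICA without the centroid body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Goyal, Nandi and Rademacher showed that independent component analysis can be solved in polynomial time when the sources have only $1+\gamma$ moments. We give a short, elementary proof. To orthogonalize the sources, we discard a sample unless it lies in four ellipsoids spanned by other samples, and take the second moment of what is left. One eigendecomposition then finds the remaining rotation. The algorithm uses no centroid body, convex optimization, random walk or external ICA routine. It does not need densities, and it does not need to know any parameter of the model.

## 1 Introduction

In independent component analysis (ICA) one observes i.i.d. samples of $X=AS$, where $A\in\mathbb R^{n\times n}$ is invertible and the sources $S_1,\dots,S_n$ are independent. The goal is to find the columns $A_i$ up to sign and order. The classical methods estimate second and fourth moments, which heavy-tailed sources may lack.

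Anderson, Goyal, Nandi and Rademacher [2] gave a polynomial time algorithm that needs only a moment of order $1+\gamma$. This is also the main result of Anderson's thesis [1, Chapter 2]. The proof has four stages:

- It builds a membership oracle for the polar of the centroid body of $X$.
- It converts this into an oracle for the body itself by the ellipsoid method.
- It estimates the covariance of the body by a random walk.
- It damps the orthogonalized data and applies a robust variant of the analysis of Fourier PCA [7].

We prove the same guarantee for a different algorithm, whose analysis takes three short lemmas.

### 1.1 Main result

For a random vector $V$ and $\rho>0$, the *Gaussian damping* $V^{[\rho]}$ is obtained by multiplying the law of $V$ by $e^{-\|v\|^2/\rho^2}$ and normalizing. Let $S'$ be an independent copy of $S$, and put
$$Y=S-S',\qquad \ell_i=\mathbb E|Y_i|.$$
Given $\Delta>0$ and $p\in(0,1)$, call a radius $R$ *admissible* if
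$$|\kappa_4(S_i^{[R]})|\ge\Delta\ \text{ for all } i,\qquad\text{and}\qquad \mathbb E\exp\Big(-\sum_i \frac{S_i^2}{\ell_i^2R^2}\Big)\ge p. \tag{1}$$
Here $\kappa_4$ is the fourth cumulant. The first condition forces $\ell_i>0$.

**Theorem 1 (Heavy-tailed ICA).** *Let $X=AS$ be an ICA model in which $A$ has unit columns and $\sigma_{\min}(A)\ge s_m>0$. Suppose that $\mathbb E|S_i|\le1$ and $\mathbb E|S_i|^{1+\gamma}\le M$ for all $i$, where $0<\gamma\le 1$, and that $R$ is admissible. Given only $\epsilon,\delta\in(0,1)$ and samples of $X$, with probability at least $1-\delta$ Algorithm 1 outputs $b_1,\dots,b_n$ such that*
$$\|A_i-\alpha_i b_{\pi(i)}\|\le\epsilon\quad\text{for all } i,$$
*for some signs $\alpha_i$ and permutation $\pi$, and does so with time and sample complexity*
$$\mathrm{poly}_\gamma(n,M,1/s_m,1/\Delta,R,1/R,1/p,1/\epsilon,1/\delta).$$
*The polynomial has degree $O(1/\gamma)$.*

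If a moment with $\gamma>1$ is bounded by $M$, use the theorem with $\gamma=1$ and $M+1$.

**The parameter $R$.** Condition (1) is the requirement on $R$ from the section "Putting things together" of [1]. The correspondence is as follows.

- In [1] the damped cumulants are required to be $\Omega(\Delta/n^4)$. We call this lower bound $\Delta$, which changes only the polynomial. The further hypothesis of [1] on the undamped cumulants ensures that an admissible radius exists (Section 6.1).
- In [1] the mass $p$ is $1/2$ or $1/\mathrm{poly}(n)$, and it is measured after orthogonalization. That step divides $S_i$ by a number $c_i\le\ell_i$, so our mass condition asks no more. For centered sources with $\mathbb E|S_i|=1$ we have $\ell_i\ge1$, so $\mathbb E e^{-\|S\|^2/R^2}\ge p$ also suffices.
- The proof in [1] symmetrizes the sources and rescales them by the $c_i$, keeping the name $S$. One may therefore wish to define $R$ after these steps. For symmetrization, apply Theorem 1 to $(X-X')/2$, which satisfies the same moment bounds. Section 6.2 shows that the rescaled definition is covered too.

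The proof of Theorem 1 does not use Section 6.

**Idea of the algorithm.** We first need a matrix $AD^2A^T$, with $D$ diagonal and well conditioned, that can be estimated accurately. Truncating the data to a ball makes estimation easy but destroys this form, because a ball is not aligned with the columns of $A$. We truncate instead to ellipsoids spanned by other symmetrized samples. Their *distribution* is aligned with the columns, so the form is preserved exactly. A far point survives only if all four independent ellipsoids are large, and this turns one finite moment into four.

After orthogonalizing, we damp the data at every scale on a grid and take a random combination of the resulting cumulant matrices. All scales give the same eigenvectors. It is therefore enough that each source looks non-Gaussian at one scale, and we never have to find that scale. The damped statistics are averages of bounded smooth functions, so their error analysis is a few lines.

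**Previous work.** The two-phase plan, Gaussian damping, and the use of sign symmetry with linear equivariance all come from [1, 2]. The last principle also underlies ICA by symmetrized scatter matrices [10, 11]. The closest later work is [3]. It replaces the ellipsoid method and the random walk by linear programs, while keeping the centroid body and an external ICA algorithm. It also shows that the empirical covariance orthogonalizes, with a conditioning bound that grows with the sample size. In our construction the conditioning is fixed before the accuracy is chosen, which lets the two phases be combined directly.

Trimming by a covariance ellipsoid is an old device of robust statistics [6]. The averaging of leverage scores in Lemma 2(c) is the argument of Cohen et al. [5, Theorem 1]. Cumulant matrices are standard in ICA [4], as is separating their eigenvalues by a random contraction (see, e.g., [9]). Our contributions are the use of independent random ellipsoids to get an exact orthogonalizer with a finite-variance estimator, and the sum over scales.

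## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute, and $c_0$ is a sufficiently large absolute constant. As in [1], algorithms work with exact real numbers. We always have $\ell_i\le2$.

The fourth cumulant tensor of a random vector $V$ is
$$\kappa(V)_{i_1i_2i_3i_4}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\mathbb E\prod_{k\in J}V_{i_k}, \tag{2}$$
where $\mathcal P$ ranges over the partitions of $\{1,2,3,4\}$. It is symmetric and multilinear. If $V$ has independent coordinates, it is diagonal with entries $\kappa_4(V_i)$. For a tensor $K$ and a matrix $\Theta$, let $K[\Theta]$ be the matrix with entries $\sum_{c,d}K_{abcd}\Theta_{cd}$.

Fix $j$ and $\rho$. Let $\xi$ be the difference of two independent copies of $S_j^{[\rho]}$, and let $w=e^{-(S_j^2+S_j'^2)/\rho^2}$. Since $\xi$ is symmetric and cumulants add,
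$$\mathbb E|\xi|^k=\frac{\mathbb E\,|Y_j|^kw}{\mathbb E w},\qquad 2\kappa_4(S_j^{[\rho]})=\mathbb E\xi^4-3(\mathbb E\xi^2)^2. \tag{3}$$
Hölder's inequality gives
$$(\mathbb E\xi^2)^3\le(\mathbb E|\xi|)^2\,\mathbb E\xi^4. \tag{4}$$
We also use $1-e^{-x^2}\le|x|$, and Jensen's inequality in the form $\mathbb Ee^{-tL}\ge(\mathbb Ee^{-L})^t$ for $t\ge1$.

## 3 Orthogonalization via random ellipsoids

Let $W=X-X'=AY$, where $X'$ is an independent copy of $X$. The ellipsoid *spanned* by $w_1,\dots,w_m$ is $\{\sum_k a_kw_k:\|a\|\le1\}$. Membership in it is decided by finding the least-norm solution of a linear system.

> **Subroutine 1** (One trimmed sample)
>
> **Input:** An integer $m\ge1$ and samples of $X$.
>
> 1. Independently draw $W$ and four batches of $m$ further copies of $W$.
> 2. Set $\chi=1$ if $W$ lies in the ellipsoid spanned by each of the four batches, and $\chi=0$ otherwise.
> 3. Return $\chi WW^T$.

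**Lemma 2 (Correctness of Subroutine 1).** *Let $C=\mathbb E\,\chi WW^T$, $d_i=(\mathbb E\,\chi Y_i^2)^{1/2}$ and $D=\mathrm{diag}(d_1,\dots,d_n)$. Then:*

(a) $\mathbb E\,\chi\|W\|^4\le\mathbb E\,\chi\|Y\|_1^4\le(2nm)^4$.

(b) $C=AD^2A^T$.

(c) $\mathbb E\,(1-\chi)|Y_i|\le2M^{1/(1+\gamma)}(8n/m)^{\gamma/(1+\gamma)}$.

*Proof.* Since $A$ is invertible, $\chi$ is unchanged if every copy of $W$ is replaced by the corresponding copy of $Y$.

(a) The columns of $A$ are unit vectors, so $\|W\|\le\|Y\|_1$. Let $L_b$ be the sum of the $1$-norms of the copies of $Y$ in batch $b$. If $\chi=1$, then $\|Y\|_1\le L_b$ for each $b$. Thus
$$\chi\|Y\|_1^4\le L_1L_2L_3L_4 .$$
The factors are independent, and each has mean at most $2nm$.

(b) Reverse the sign of coordinate $i$ in all $4m+1$ copies of $Y$. This preserves their joint law and the value of $\chi$. Hence $\mathbb E\,\chi Y_iY_j=0$ for $j\ne i$.

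(c) Form the matrix with columns $W_0=W,W_1,\dots,W_m$, where the last $m$ columns are one batch. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto its row space. The columns are exchangeable and $\operatorname{tr}\Pi\le n$. So $\mathbb E\,\Pi_{00}\le n/m$, and $\Pr(\Pi_{00}>1/2)\le2n/m$.

Suppose $\Pi_{00}\le1/2$. The vector $z=(I-\Pi)e_0$ lies in the kernel of the matrix, and $\|z\|^2=z_0\ge1/2$. Therefore
$$W_0=-\sum_{k\ge1}\frac{z_k}{z_0}W_k,\qquad \sum_{k\ge1}\frac{z_k^2}{z_0^2}=\frac1{z_0}-1\le1,$$
and $W$ lies in the ellipsoid of this batch. A union bound gives $\Pr(\chi=0)\le8n/m$. Now apply Hölder's inequality with $\mathbb E|Y_i|^{1+\gamma}\le2^{1+\gamma}M$. ∎

## 4 Gaussian damping

### 4.1 The damped cumulant tensor

For any random vector $V$ define
$$\mu(V)=\mathbb Ee^{-\|V\|^2},\qquad K(V)=\mu(V)^4\,\kappa(V^{[1]}),\qquad \lambda_j(V)=K(V)_{jjjj}.$$
The factor $\mu^4$ clears all denominators in (2). So each entry of $K(V)$ is a fixed polynomial in at most sixteen of the *weighted moments*
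$$\mathbb Ef_\beta(V),\qquad f_\beta(v)=v^\beta e^{-\|v\|^2},$$
where $v^\beta$ is a monomial of degree at most four. The *empirical estimate* of $K(V)$ replaces these expectations by sample averages.

**Lemma 3.**

(a) *If $Z$ has independent coordinates and $U$ is an orthogonal matrix with columns $U_j$, then $K(UZ)=\sum_j\lambda_j(Z)\,U_j^{\otimes4}$ and $\lambda_j(Z)=\mu(Z)^4\kappa_4(Z_j^{[1]})$.*

(b) *If $\|H-I\|\le\eta\le1/2$, then every entry of $K(HV)-K(V)$ is $O(\eta)$.*

(c) *The empirical estimate of $K(V)$ from $N$ samples has mean square error $O(1/N)$ in every entry.*

*Proof.* The weight $e^{-\|v\|^2}$ is invariant under $U$ and factors over the coordinates. So $(UZ)^{[1]}$ has the law of $UZ^{[1]}$, and $Z^{[1]}$ has independent coordinates $Z_j^{[1]}$. This gives (a).

We have $|f_\beta|\le1$, and a fixed polynomial is $O(1)$-Lipschitz on $[-1,1]^{16}$. It therefore suffices to prove (b) and (c) for one weighted moment. Part (c) is then the variance bound for an average.

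For (b), put $r=\|v\|$ and let $k$ be the degree of $v^\beta$. Then
$$\|v\|\,\|\nabla f_\beta(v)\|\le(kr^k+2r^{k+2})e^{-r^2}=O(1).$$
The segment from $v$ to $Hv$ has length at most $\eta\|v\|$, and its points have norm at least $\|v\|/2$. Hence $|f_\beta(Hv)-f_\beta(v)|=O(\eta)$ for every $v$. ∎

### 4.2 A good scale for every source

We first bound $\ell=\min_j\ell_j$ from below. Take $\rho=R$ in (3). Since $w\le e^{-Y_j^2/(2R^2)}$, we have $|Y_j|^3w\le2R^3$. Also $\mathbb Ew=(\mathbb Ee^{-S_j^2/R^2})^2\ge p^8$, by (1), $\ell_j\le2$ and Jensen's inequality. Using $(\mathbb E\xi^2)^2\le\mathbb E\xi^4$, we get
$$\Delta\le|\kappa_4(S_j^{[R]})|\le\mathbb E\xi^4\le2R^3\ell_j/p^8. \tag{5}$$
It follows that
$$P_*=\max\Big\{c_0,\ 2n,\ \frac1{s_m},\ R,\ \frac1R,\ \frac1\Delta,\ p^{-576},\ \frac2\ell,\ 8nM^{1/\gamma}\Big(\frac4\ell\Big)^{1+1/\gamma}\Big\}$$
is bounded by a polynomial of degree $O(1/\gamma)$ in the parameters of Theorem 1. We have not tried to optimize any exponent.

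Run Subroutine 1 with $m=P$, for an integer $P\ge P_*$. Lemma 2(c) gives $d_i\ge\mathbb E\,\chi|Y_i|\ge\ell_i/2$. Together with Lemma 2(a), this yields
$$d_i\ge\ell_i/2\ge1/P,\qquad \mathbb E\,\chi Y_i^4\le P^8. \tag{6}$$

**Lemma 4.** *Let $m=P\ge P_*$, $Q=P^{70}$ and $Z=D^{-1}S$. For every $j$ there is a scale $s$ in the grid $\mathcal S=\{k/Q:k=1,\dots,Q^2\}$ such that $|\lambda_j(sZ)|\ge1/Q$.*

*Proof.* It suffices to find a real $s\in[P^{-13},P^3]$ with $|\lambda_j(sZ)|\ge P^{-53}$. Indeed, rounding $s$ up to the grid multiplies it by at most $1+P^{-57}$, which changes $\lambda_j$ by $O(P^{-57})$ by Lemma 3(b). By Lemma 3(a) and homogeneity,
$$\lambda_j(sZ)=\mu(sZ)^4\,\rho^{-4}\,\kappa_4(S_j^{[\rho]}),\qquad\text{where }\rho=d_j/s. \tag{7}$$

*Case 1: $d_j\le3\ell_j$.* Take $s=d_j/R\in[P^{-2},6P]$, so that $\rho=R$. Since $d_j\le6$ and $d_i\ge\ell_i/2$,
$$\|sZ\|^2\le144\sum_i\frac{S_i^2}{\ell_i^2R^2}.$$
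So $\mu(sZ)\ge p^{144}$ by (1) and Jensen's inequality. Now (7) gives $|\lambda_j(sZ)|\ge p^{576}R^{-4}\Delta\ge P^{-6}$.

*Case 2: $d_j>3\ell_j$.* Here the second moment is large compared with the first, which forces a large cumulant. Take $s=P^{-13}$, so that $\rho\ge P^{12}$. With $\xi$ and $w$ as in (3),
$$\mathbb E(1-w)\le2/\rho\le2P^{-12},\qquad 1-\mu(sZ)\le s\,\mathbb E\|Z\|\le snP\le1/2.$$
In particular $\mathbb E|\xi|\le\frac43\ell_j$. By Cauchy–Schwarz and (6),
$$\mathbb E\xi^2\ \ge\ \mathbb E\,\chi Y_j^2w\ \ge\ d_j^2-\big(P^8\cdot2P^{-12}\big)^{1/2}\ \ge\ d_j^2-\ell_j^2\ \ge\ \tfrac89d_j^2\ \ge\ 8\ell_j^2 .$$
Then (4) gives $\mathbb E\xi^4\ge\frac92(\mathbb E\xi^2)^2$, and (3) gives $\kappa_4(S_j^{[\rho]})\ge\frac34(\mathbb E\xi^2)^2\ge d_j^4/2$. By (7), $\lambda_j(sZ)\ge s^4/32\ge P^{-53}$. ∎

## 5 Putting things together

The algorithm doubles $P$ until two tests are passed, so it need not know $P_*$. All samples are drawn afresh.

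> **Algorithm 1** (Heavy-tailed ICA)
>
> **Input:** $\epsilon,\delta\in(0,1)$ and samples of $X$.
>
> **Output:** Approximations to the columns of $A$.
>
> Let $P_0=\lceil c_0n/(\epsilon\delta)\rceil$. For $P=P_0,2P_0,4P_0,\dots$ run the following round, with $Q=P^{70}$, $N=Q^{20}$ and $\mathcal S=\{k/Q:k=1,\dots,Q^2\}$.
>
> 1. Let $\hat C$ be the average of $N$ outputs of Subroutine 1 with $m=P$. If $\hat C$ has an eigenvalue outside $[1/Q,Q]$, go to the next round. Otherwise set $B=\hat C^{-1/2}$.
> 2. For each $s\in\mathcal S$, compute the empirical estimate $\hat K_s$ of $K(sBX)$ from $N$ samples, and draw an $n\times n$ matrix $\Theta_s$ of independent standard Gaussians. Form the symmetric matrix $\hat G=\sum_s\hat K_s[\Theta_s]$.
> 3. If the $n$ eigenvalues of $\hat G$ are pairwise at least $Q^{-4}$ apart, take an orthonormal eigenbasis $v_1,\dots,v_n$, output $b_i=B^{-1}v_i/\|B^{-1}v_i\|$, and stop.

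*Proof of Theorem 1.* Fix a round. We show that, outside an event of probability $O(1/Q)$, any output of the round is correct, and the round does produce an output if $P\ge P_*$.

**Orthogonalization error.** By Lemma 2(a), $\mathbb E\|\hat C-C\|_F^2\le P^8/N\le Q^{-19}$. By Markov's inequality, except with probability $1/Q$,
$$\|\hat C-C\|\le Q^{-9}. \tag{8}$$
If $P\ge P_*$, then Lemma 2 and (6) place the eigenvalues of $C$ in $[P^{-4},P^4]$, so the test in Step 1 is passed.

From now on condition on any $\hat C$ that satisfies (8) and passes this test. By Lemma 2(b), the matrix $F=BAD$ satisfies
$$\|FF^T-I\|=\|B(C-\hat C)B\|\le Q^{-8}.$$
In particular $D$ is invertible. The polar decomposition $F=HU$ has $U$ orthogonal and $\|H-I\|\le Q^{-8}$. With $Z=D^{-1}S$, we have $BX=HUZ$.

**Error in $\hat G$.** By Lemma 3(a), the ideal counterpart of $\hat G$ is
$$G=\sum_sK(sUZ)[\Theta_s]=\sum_jg_jU_jU_j^T,\qquad g_j=\sum_s\lambda_j(sZ)\,U_j^T\Theta_sU_j .$$
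By Lemma 3(b) and (c), every entry of $\hat K_s-K(sUZ)$ has mean square $O(Q^{-16})$. Averaging first over the $\Theta_s$ gives
$$\mathbb E\|\hat G-G\|_F^2=\sum_s\mathbb E\|\hat K_s-K(sUZ)\|_F^2=O(Q^2n^4Q^{-16})=O(Q^{-13}).$$
So, except with probability $O(1/Q)$,
$$\|\hat G-G\|\le Q^{-6}. \tag{9}$$

**Any output is correct.** Suppose (9) holds and the test in Step 3 is passed. Fix $j$, and let $v_{\pi(j)}$ be the eigenvector of $\hat G$ whose eigenvalue is nearest to $g_j$. Every other eigenvalue is at least $Q^{-4}/2$ away from $g_j$, while $\|(\hat G-g_jI)U_j\|\le Q^{-6}$. Hence the component of $U_j$ orthogonal to $v_{\pi(j)}$ has norm at most $2Q^{-2}$, and
$$\|U_j-\alpha_jv_{\pi(j)}\|\le3Q^{-2}$$
for some sign $\alpha_j$. Since the $U_j$ are orthonormal, $\pi$ is a permutation.

Now $d_jA_j=B^{-1}HU_j$ and $\|HU_j-\alpha_jv_{\pi(j)}\|\le4Q^{-2}$. The condition number of $B$ is at most $Q$. The inequality $\big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\big\|\le\frac{2\|x-y\|}{\|y\|}$ therefore gives
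$$\|A_j-\alpha_jb_{\pi(j)}\|\le8/Q\le\epsilon .$$

**Termination.** Suppose $P\ge P_*$. The matrices $U_jU_j^T$ are orthonormal in the Frobenius inner product, so the $g_j$ are independent centered Gaussians. By Lemma 4, each has variance $\sum_s\lambda_j(sZ)^2\ge Q^{-2}$. The probability that some two of them are within $Q^{-3}$ of each other is thus at most $n^2Q^{-2}\le1/Q$. Otherwise, by (9) and Weyl's inequality, the eigenvalues of $\hat G$ are at least $Q^{-3}-2Q^{-6}\ge Q^{-4}$ apart, and the algorithm stops.

The failure probabilities of all rounds sum to $O(1/P_0)$, which is at most $\delta$. If no failure occurs, the algorithm stops with a correct output at some $P\le2\max(P_0,P_*)$. A round takes $P^{O(1)}$ time and samples, and the theorem follows. ∎

## 6 Addendum: more on the parameter $R$

This section completes the comparison between (1) and the hypotheses of [1].

### 6.1 Existence of an admissible radius

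The following fact is proved in [1]. With a finite first moment it is immediate from (4).

**Proposition 5.** *Suppose each $S_j$ has either an infinite fourth moment or $|\kappa_4(S_j)|>\Delta$. Then every sufficiently large $R$ is admissible.*

*Proof.* No $S_j$ is constant, so $\ell_j>0$. Let $R\to\infty$. By dominated convergence the mass in (1) tends to $1$, and $\kappa_4(S_j^{[R]})\to\kappa_4(S_j)$ when $\mathbb ES_j^4<\infty$.

If $\mathbb ES_j^4=\infty$, then $\mathbb EY_j^4=\infty$. By (3) with $\rho=R$, we have $\mathbb E\xi^4\to\infty$ while $\mathbb E|\xi|$ stays bounded. Then (4) gives $(\mathbb E\xi^2)^2=o(\mathbb E\xi^4)$, so $\kappa_4(S_j^{[R]})\to\infty$. ∎

### 6.2 Radii measured after rescaling

Let $S$ be symmetric with nonconstant coordinates. Its centroid body $\Gamma S$ is the convex body with support function $u\mapsto\mathbb E|\langle u,S\rangle|$. Let $c_i$ be the standard deviation of the $i$th coordinate of a uniform point of $\Gamma S$. The orthogonalization in [1] divides $S_i$ by $c_i$. That coordinate is bounded by $\mathbb E|S_i|$ on $\Gamma S$, so $c_i\le\mathbb E|S_i|\le\min(1,\ell_i)$. If the damping radius is measured after this rescaling, the conditions on $R$ become
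$$|\kappa_4(S_i^{[c_iR]})|\ge\Delta\ \text{ for all } i,\qquad\text{and}\qquad \mathbb E\exp\Big(-\sum_i\frac{S_i^2}{c_i^2R^2}\Big)\ge p. \tag{10}$$

**Proposition 6.** *For symmetric $S$, Theorem 1 also holds with (10) in place of (1), for the same algorithm.*

We use three classical facts.

- (Hensley [8]) For an origin-symmetric convex body $L\subset\mathbb R^n$, the standard deviation of the $i$th coordinate of a uniform point is within absolute constant factors of $\mathrm{vol}_n(L)/\mathrm{vol}_{n-1}(L\cap e_i^\perp)$.
- (Vitale [12]) The centroid body of an integrable random vector in $\mathbb R^k$ has volume $\frac{2^k}{k!}\mathbb E|\det T|$, where the columns of $T$ are $k$ independent copies of the vector.
- (Khintchine) For independent uniform signs $\varepsilon_k$, we have $\mathbb E|\sum_k\varepsilon_ka_k|\ge\|a\|/\sqrt3$.

*Proof.* Condition (1) was used only in (5) and in Case 1 of Lemma 4. With $\rho=c_jR$, the argument for (5) gives $\Delta p^2\le2(c_jR)^3\ell_j\le4(c_jR)^3$. So $1/c_j$ and $1/\ell_j$ are polynomially bounded. Enlarge $P_*$, keeping its degree $O(1/\gamma)$, so that $P\ge P_*$ implies
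$$P\ge1/c_i,\qquad P\ge p^{-c_0},\qquad \mathbb E\,(1-\chi)|Y_i|\le\ell_i/(2\sqrt n)\qquad\text{for all } i.$$
The last condition is possible by Lemma 2(c). We claim that then
$$c_i/c_j=O(d_i/\ell_j)\quad\text{for all } i,j. \tag{11}$$
Given (11), take $s=d_j/(c_jR)\in[P^{-2},6P^2]$ in Case 1. Then $\rho=c_jR$ and $s/d_i=O(1/(c_iR))$. So (10) and Jensen's inequality give $\mu(sZ)\ge p^{O(1)}$, and (7) gives $|\lambda_j(sZ)|\ge P^{-6}$ as before.

It remains to prove (11). For $i=j$ it follows from (6), so let $i\ne j$. By sign symmetry, the section $\Gamma S\cap e_i^\perp$ equals the projection of $\Gamma S$ onto $e_i^\perp$. This projection is the centroid body of $S$ with coordinate $i$ deleted. Apply the first two facts, and expand each of the two determinants along the one row that they do not share. This gives
$$\frac{c_i}{c_j}=O\Big(\frac{\mathbb E|\langle a,\sigma_i\rangle|}{\mathbb E|\langle a,\sigma_j\rangle|}\Big).$$
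Here $\sigma_k$ is a vector of $n-1$ independent copies of $S_k$, and $a$ is the cofactor vector of the $n-2$ shared rows. It is independent of $\sigma_i$ and $\sigma_j$.

Condition on $a$. By symmetry and the inequalities of Khintchine and Jensen,
$$\mathbb E|\langle a,\sigma_j\rangle|\ge\|a\|\,\mathbb E|S_j|/\sqrt3\ge\|a\|\,\ell_j/4.$$
For the numerator, Jensen's inequality lets us replace the copies of $S_i$ by independent copies of $Y_i=\chi Y_i+(1-\chi)Y_i$. Since $\chi Y_i$ is symmetric with variance $d_i^2$,
$$\mathbb E|\langle a,\sigma_i\rangle|\le\|a\|\,d_i+\|a\|_1\,\ell_i/(2\sqrt n)\le2\|a\|\,d_i .$$
Averaging both bounds over $a$ proves (11). ∎

## References

[1] J. Anderson. *Geometric Methods for Robust Data Analysis in High Dimension.* Ph.D. thesis, The Ohio State University, 2017. arXiv:1705.09269.

[2] J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015. arXiv:1509.00727.

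[3] J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. *AAAI*, 2017. arXiv:1702.06976.

[4] J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proceedings F* 140, 1993.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[6] R. Gnanadesikan, J. R. Kettenring. Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics* 28, 1972.

[7] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[8] D. Hensley. Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* 79, 1980.

[9] D. Hsu, S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013. arXiv:1206.5766.

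[10] H. Oja, S. Sirkiä, J. Eriksson. Scatter matrices and independent component analysis. *Austrian J. Statist.* 35, 2006.

[11] S. Taskinen, S. Sirkiä, H. Oja. Independent component analysis based on symmetrised scatter matrices. *Comput. Statist. Data Anal.* 51, 2007.

[12] R. A. Vitale. Expected absolute random determinants and zonoids. *Ann. Appl. Probab.* 1, 1991.
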